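# A Short Proof of the Expansion Factor Two for Generalized Universal Coding of Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider memoryless sources on the non-negative integers whose distribution $P$ is decreasing and has entropy $0<H(P)<\infty$. Generalized universal coding of integers (GUCI) asks for a single code whose rate is at most a constant multiple of $H(P)$ on all such sources. Yan, Lin and Han proved that run-length encoding, followed by a prefix code with lengths at most $b+2b\log_2 n$, achieves the factor $2b$. In particular, the Elias $\gamma$ code gives the factor $2$. This paper gives a short, self-contained proof of their theorem under the same hypotheses. First, a quadratic inequality for $P$ is obtained by expanding a square. Then, one application of Jensen's inequality yields the theorem, with no case distinction, induction or optimization. Finally, the range $[1,2]$ for the best expansion factor of GUCI is recovered.

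## I. Introduction

A lossless source code may act on single symbols, on blocks of fixed length, or on strings of variable length. Universal coding of integers (UCI), formalized by Elias [1] in 1975, is of the first kind. It asks for one prefix code whose expected length is at most a constant times $\max\{1,H(P)\}$ for every decreasing distribution $P$. Elias's analysis rests on Wyner's inequality [2],
$$\sum_{n\ge1} P(n)\log_2 n\le H(P),$$
which follows from the pointwise bound $nP(n)\le 1$. Elias also applied his codeword sets to sources of arbitrarily small positive entropy. Codes for blocks of integers from a decreasing distribution were studied by Foster *et al.* [3].

Recently, the best constant for UCI has received much attention. Yan and Han [4] sharpened Wyner's inequality using the arithmetic–geometric mean (AM–GM) inequality and summation by parts. Yan *et al.* [5] wrote decreasing distributions as mixtures of uniform ones and determined the best constant, $2.000124\ldots$

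A symbol code spends at least one bit per symbol, so for UCI the term $\max\{1,H(P)\}$ cannot be replaced by $H(P)$. Yan, Lin and Han [6] made this replacement possible by using variable-to-variable length (VV) codes, and called the resulting notion GUCI. Their main result [6, Theorem 3] concerns run-length encoding (RLE) followed by a prefix code with lengths at most $b+2b\log_2 n$. It states that the rate is at most $2bH(P)$ for every decreasing $P$ with $0<H(P)<\infty$.

However, the proof in [6] has many steps. Strings that begin with a zero are handled by a maximization. The remaining strings need an induction on a factorial inequality and a summation by parts. The proof also invokes a general entropy identity for VV codes, established in the appendix of [6] and in [7]. We know of no other proof of the theorem. All numbering and comparisons below refer to the arXiv text of [6].

In this paper, a pointwise bound of Wyner's type, which fails for some run-length strings, is shown to hold in the mean. This is enough to prove the theorem. The contributions are the following.

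1. Theorem 3 of [6] is proved at full strength from one elementary lemma and Jensen's inequality. No lemma of [6] is used.
2. For lengths at most $a+b\log_2 n$ with $a,b>0$, the factor $\max\{2a,b\}$ follows by substitution. This makes the separate proof of the factor $2a+b$ in [6, Theorem 2] unnecessary.
3. For completeness, the range $[1,2]$ for the best expansion factor is derived as well.

The code and the theorem are due to [6], and the tools are classical. Inequality (3) below is a well-known fact about decreasing sequences. Jensen's inequality is used as in the usual proof that relative entropy is non-negative [8]. The lower bound in Section IV uses the standard argument for Wald's identity, whose entropy form was studied by Ekroot and Cover [9]. What is new here, to our knowledge, is the mean bound (8) and its use to treat all strings at once.

Section II fixes the definitions. Section III contains the whole proof of the main theorem. Section IV treats the range of the best expansion factor. Section V compares the two proofs, and Section VI concludes.

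## II. Preliminaries

### A. Notations

Write $\mathbb N\triangleq\{0,1,2,\dots\}$ and $\mathbb N^+\triangleq\{1,2,\dots\}$. A *decreasing probability distribution* (DPD) is a distribution $P$ on $\mathbb N$ with $P(0)\ge P(1)\ge\cdots$. Its entropy is $H(P)\triangleq-\sum_{n\ge0}P(n)\log_2P(n)$, where $0\log_2 0=0$.

Throughout, the source $X_1,X_2,\dots$ is i.i.d. according to a DPD $P$ with $0<H(P)<\infty$. We put
$$p\triangleq P(0),\qquad q\triangleq 1-p=\sum_{n\ge1}P(n).$$
Then $p>0$ because $P$ is decreasing, and $p<1$ because $H(P)>0$. For a string $\alpha$, the symbol $|\alpha|$ denotes its length and $P(\alpha)$ the product of the probabilities of its symbols.

### B. Variable-to-variable length codes and GUCI

A VV code $\mathcal C=(\mathcal D,\varphi)$ consists of a dictionary $\mathcal D$ of nonempty source strings and a binary prefix code $\varphi$ on $\mathcal D$. The dictionary must be *proper*, meaning that no member is a prefix of another. It must also be *almost surely complete* (ASC), meaning that the source sequence begins with a member of $\mathcal D$ with probability one [10].

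Let $W$ be that member, so that $\Pr(W=\alpha)=P(\alpha)$ for $\alpha\in\mathcal D$. The *coding rate* is
$$R_{\mathcal C}\triangleq\frac{\mathbb E|\varphi(W)|}{\mathbb E|W|}.$$

**Definition 1** ([6])**.** A VV code $\mathcal C$ is a *GUCI with expansion factor* $K_{\mathcal C}$ if $R_{\mathcal C}\le K_{\mathcal C}H(P)$ for every DPD $P$ with $0<H(P)<\infty$. The infimum of its expansion factors is denoted by $K^*_{\mathcal C}$.

We write $K^*$ for the infimum of $K_{\mathcal C}^*$ over all GUCIs.

### C. The run-length construction

Let $\psi$ be a binary prefix code on $\mathbb N^+$ with length function $L_\psi$. The code $(\mathcal D_{RLE},\varphi_\psi)$ of [6] is given by
$$\mathcal D_{RLE}\triangleq\{0^{m-1}n: m,n\in\mathbb N^+\},\qquad \varphi_\psi(0^{m-1}n)\triangleq\psi(m)\psi(n),$$
where $0^{m-1}n$ stands for $m-1$ zeros followed by the symbol $n$. This dictionary is proper, and it is ASC since $p<1$. The map $\varphi_\psi$ is a prefix code since $\psi$ is one.

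The main example is the Elias $\gamma$ code [1], a prefix code with $L_\gamma(n)=1+2\lfloor\log_2n\rfloor$.

## III. The Expansion Factor of the Run-Length Construction

This section proves the main theorem. One auxiliary lemma is needed.

**Lemma 1.** *For every DPD $P$, with $p=P(0)$,*
$$\sum_{n\ge1}2nP(n)^2\le(1-p^2)^2. \tag{1}$$

*Proof.* For $n\ge1$ we have both $P(n)\le q$ and $P(n)\le p$. Hence $P(n)=pP(n)+qP(n)\le 2pq$, and
$$\sum_{n\ge1}P(n)^2\le 2pq^2. \tag{2}$$
Next, expand $q^2=\sum_{j,k\ge1}P(j)P(k)$. There are $2n-1$ terms with $\max\{j,k\}=n$, and each is at least $P(n)^2$. Thus
$$\sum_{n\ge1}(2n-1)P(n)^2\le q^2. \tag{3}$$
Adding (2) and (3) gives (1), because $q^2(1+2p)\le q^2(1+p)^2=(1-p^2)^2$. ∎

**Theorem 1** ([6, Theorem 3])**.** *Let $b>0$, and let $\psi$ be a prefix code with*
$$L_\psi(n)\le b+2b\log_2n\quad\text{for all } n\in\mathbb N^+. \tag{4}$$
*Then $\mathcal C=(\mathcal D_{RLE},\varphi_\psi)$ satisfies $R_{\mathcal C}\le 2bH(P)$ for every DPD $P$ with $0<H(P)<\infty$.*

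*Proof.* Write $W=0^{M-1}N$. For $m,n\in\mathbb N^+$,
$$\Pr(M=m,N=n)=p^{m-1}P(n),\qquad \Pr(N=n)=\frac{P(n)}q. \tag{5}$$
The series $\sum_{m\ge1}mx^{m-1}=(1-x)^{-2}$ at $x=p$ gives
$$\mathbb E|W|=\mathbb EM=\frac1q. \tag{6}$$
Since $P(W)=p^{M-1}P(N)$ and $\mathbb E[M-1]=p/q$,
$$\mathbb E[-\log_2P(W)]=-\frac pq\log_2p-\frac1q\sum_{n\ge1}P(n)\log_2P(n)=\frac{H(P)}q. \tag{7}$$
Now let $Z\triangleq 2MN\,P(W)$. The same series at $x=p^2$, together with Lemma 1, gives
$$\mathbb EZ=\sum_{m\ge1}mp^{2(m-1)}\sum_{n\ge1}2nP(n)^2\le1. \tag{8}$$
The variable $\log_2Z$ is integrable, as it lies between $\log_2P(W)$ and $Z$. By Jensen's inequality, $\mathbb E\log_2Z\le\log_2\mathbb EZ\le0$. Finally, (4) gives
$$|\varphi_\psi(W)|=L_\psi(M)+L_\psi(N)\le2b\log_2(2MN)=2b\big(\log_2Z-\log_2P(W)\big).$$
Taking expectations and using (7), we get $\mathbb E|\varphi_\psi(W)|\le 2bH(P)/q$. Dividing by (6) proves the theorem. ∎

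**Remark 1.** Suppose that $L_\psi(n)\le a+b\log_2n$ for all $n\in\mathbb N^+$, where $a,b>0$. Then (4) holds with $\max\{a,b/2\}$ in place of $b$. Hence $(\mathcal D_{RLE},\varphi_\psi)$ is a GUCI with expansion factor $\max\{2a,b\}<2a+b$, which implies [6, Theorem 2].

**Remark 2.** Omitting the last estimate in the proof of Lemma 1 turns (8) into $\mathbb EZ\le(1+2p)/(1+p)^2$. Under the hypotheses of Theorem 1, the same proof therefore gives
$$R_{\mathcal C}\le 2b\left(H(P)-q\log_2\frac{(1+p)^2}{1+2p}\right)<2bH(P).$$

## IV. The Range of the Expansion Factor for Optimal GUCI

This section recovers the range stated in [6]. It is not needed for Theorem 1. We begin with the converse bound.

**Theorem 2** (cf. [6, Theorem 1])**.** *Let $0<H(P)<\infty$, and let $\mathcal C=(\mathcal D,\varphi)$ have a proper and ASC dictionary $\mathcal D$ and a prefix code $\varphi$. Then*
$$\mathbb E|\varphi(W)|\ge H(P)\,\mathbb E|W|.$$
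*In particular, $R_{\mathcal C}\ge H(P)$ whenever $R_{\mathcal C}$ is defined, that is, not of the form $\infty/\infty$.*

*Proof.* The event $\{|W|\ge j\}$ is determined by $X_1,\dots,X_{j-1}$, so it is independent of $X_j$. Summing non-negative terms, we get
$$\mathbb E[-\log_2P(W)]=\sum_{j\ge1}\mathbb E\big[-\mathbf 1_{\{|W|\ge j\}}\log_2P(X_j)\big]=H(P)\,\mathbb E|W|. \tag{9}$$
Let $Y\triangleq2^{-|\varphi(W)|}/P(W)$. Kraft's inequality for countable prefix codes [8] states that $\sum_{\alpha\in\mathcal D}2^{-|\varphi(\alpha)|}\le1$, so $\mathbb EY\le1$. Since $\ln y\le y-1$,
$$-\log_2P(W)=|\varphi(W)|+\log_2Y\le|\varphi(W)|+(Y-1)\log_2e.$$
Taking expectations and applying (9) finishes the proof. ∎

Theorem 2 shows that every expansion factor is at least $1$. Theorem 1 with $b=1$ shows that $(\mathcal D_{RLE},\varphi_\gamma)$ is a GUCI with expansion factor $2$. Therefore
$$1\le K^*\le2.$$

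**Remark 3.** For $\mathcal C=(\mathcal D_{RLE},\varphi_\gamma)$, the factor $2$ cannot be lowered. Let $P$ be uniform on $\{0,\dots,k\}$. From (5), (6) and $L_\gamma(n)\ge2\log_2n-1$,
$$\frac{R_{\mathcal C}}{H(P)}\ge\frac{q\,\mathbb EL_\gamma(N)}{\log_2(k+1)}\ge\frac{2\log_2k!-k}{(k+1)\log_2(k+1)}.$$
The right-hand side tends to $2$ as $k\to\infty$, since $\log_2k!=k\log_2k+O(k)$. Hence $K^*_{\mathcal C}=2$ for this code.

## V. Comparison with the Original Proof

Both proofs of Theorem 1 come down to the inequality $\mathbb E\log_2Z\le0$. Wyner's argument would require $Z\le1$ for every string, which is false. For example, if $P$ is uniform on $\{0,\dots,k\}$ with $k\ge2$, the one-symbol string $k$ has $Z=2k/(k+1)>1$.

The proof in [6] therefore splits the dictionary. It shows that $Z\le1$ when $M\ge2$, and separately that $\mathbb E[\mathbf 1_{\{M=1\}}\log_2Z]\le0$. The present proof bounds $\mathbb EZ$ instead. This expectation contains no logarithm and factors into two sums. One has a closed form, and the other is controlled by expanding $q^2$. Table I lists the steps that are replaced.

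**Table I.** The ingredients of the two proofs of Theorem 1

| Task | Proof in [6] | Present proof |
|---|---|---|
| Entropy of a dictionary string | Lemma 2, a general identity proved by dictionary extensions and exchanges of limits | The direct computation (7) |
| Strings with $M\ge2$ | Lemma 3: maximization of $x^i(1-x)$, and monotonicity of $(1+1/i)^i$ by AM–GM | Lemma 1 and Jensen's inequality, for all strings at once |
| Strings with $M=1$ | Lemma 5, in four parts, with AM–GM and an induction for $2^m m!\le(m+1)^m$; then Lemma 6, by summation by parts | No separate step |

The saving in the first row comes only from specializing to $\mathcal D_{RLE}$. The essential simplification is in the other two rows, where the three lemmas that carry the estimate in [6] give way to (2) and (3).

## VI. Conclusions

For decreasing memoryless sources with $0<H(P)<\infty$ and prefix codes satisfying (4), the bound $R_{\mathcal C}\le2bH(P)$ of Yan, Lin and Han follows from Jensen's inequality and the estimate
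$$\sum_{n\ge1}2nP(n)^2\le\big(1-P(0)^2\big)^2.$$
With the Elias $\gamma$ code and the standard converse, this gives $1\le K^*\le2$. The exact value of $K^*$ is not addressed here.
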